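# Asymptotic Normality For MCMC Maximum Likelihood: A Proof By Halving

Claude

*Autonomous unpublished manuscript*

**Abstract**

This note gives an elementary proof of the limit theorem of Jacquier, Johannes and Polson (2007), by which scaled draws from the $J^{th}$ power of a likelihood become normal, with variance the inverse observed information. One pointwise inequality bounds the approximation error at $J$ in terms of the error at $J/2$. This replaces the Gaussian majorant, the tail integral and the dominated convergence step of the usual proof. The original hypotheses are local, and two examples show that they are insufficient. For a nondegenerate interior maximum that is well separated, and a dominating density continuous and positive there, we prove convergence in total variation. The variance also converges if it is finite for one value of $J$. Under the local hypotheses alone, we deduce necessary and sufficient conditions for the original conclusions.

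JEL Classification: C11, C13, C15

Key words: MCMC, Maximum Likelihood, Data Cloning, Laplace's Method, Asymptotic Normality.

## 1 Introduction

Proving that a high power of a likelihood is nearly normal usually involves three tasks. First, one expands the log-likelihood at its maximum. Second, one finds a Gaussian majorant on a fixed neighborhood, so as to pass to the limit under the integral. Third, one estimates the integral outside that neighborhood and compares it with the normalizing constant.

In this note, we replace the last two tasks by a one-line recursion. Our target is the theorem of Jacquier, Johannes and Polson (2007), hereafter JJP. They copy the latent states of a model $J$ times, so that the parameter has marginal density proportional to $\mathcal L(\theta)^J\mu(\theta)$. Their theorem states that $\sqrt J(\theta-\hat\theta)$ is asymptotically normal, where $\hat\theta$ is the maximum likelihood estimate (MLE), and that its variance tends to the inverse observed information.[^1]

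The idea is to compare the powered likelihood with its Gaussian approximation at two exponents, $J$ and $J/2$. At any point, either the two functions nearly agree at $J$, or both are far smaller at $J$ than at $J/2$. A single inequality covers the two cases, and we integrate it once over the whole space. Beyond Taylor's formula, this uses only the triangle inequality and a change of scale. It treats the distribution and the variance together, in any dimension, and it does not need JJP's curvature condition (A3).

The statement must first be corrected. JJP's hypotheses describe the likelihood only near $\hat\theta$, and their proof does not control the normalizing constant. Either conclusion can fail, even for a smooth likelihood with a unique maximum. We therefore add the standard separation condition and, for the variance, a finite second moment. This loses no generality, since a corollary then recovers JJP's conclusions in every case where they hold under their own hypotheses.

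The closest earlier work is the data cloning theorem of Lele, Nadeem and Schmuland (2010), in the tradition of Walker (1969). The limit itself is a form of Laplace's method, see Hwang (1980) and Wong (2001). Athreya and Hwang (2010) obtain such limits by assuming an integrable majorant, and Miller (2021, Theorem 4) uses generalized dominated convergence. Schillings, Sprungk and Wacker (2020, Lemma 1) and Ievlev (2026, Lemma 2.2) divide the integral and estimate the outer part separately. Several of these papers go well beyond our setting, and in our setting the dominated convergence proof is already short. Our gain over it lies in the estimates and tools removed, rather than in the number of lines.

Two devices are borrowed. Comparing exponents $J$ and $J/2$ is familiar from renormalization proofs of the central limit theorem, see Hamedani and Walter (1984) and Ott (2023). Section 2 of the latter, which credits J. Park, contains a two-case bound on characteristic functions in the same spirit as ours. Giving up part of an exponent to gain a small factor is also standard, see for example Bras (2022, Proposition 1). We are not aware of an earlier proof of Laplace's approximation by the recursion used here.

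Section 2 gives the setting, the two examples and the results. Section 3 concludes, and the Appendix contains the proofs.

[^1]: Replication is also used by Doucet, Godsill and Robert (2002) to find marginal posterior modes, and by Lele, Dennis and Lutscher (2007), who call it data cloning.

## 2 Inference from Powers of the Likelihood

Fix the data. Let the likelihood $\mathcal L$ and the dominating density $\mu$ be nonnegative measurable functions on $\mathbb R^d$, set to zero outside the parameter space. Suppose that $\mathcal L$ attains a finite positive maximum at an interior point $\hat\theta$, and write $\ell=\log\mathcal L$. Integrating out $J$ independent copies of the states leaves the density

$$\pi_J^\mu(\theta)=\frac{\mathcal L(\theta)^J\mu(\theta)}{m_J},\qquad m_J=\int\mathcal L(\theta)^J\mu(\theta)\,d\theta. \tag{1}$$

As in JJP, $m_J$ is assumed finite for some $J$, and hence for all larger $J$. Formula (1) makes sense for real $J$, which we allow. Let $\theta_J$ have density $\pi_J^\mu$, and put

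$$\psi_J=\sqrt J\,(\theta_J-\hat\theta).$$

### 2.1 The Role of the Tails of $\mathcal L$ and $\mu$

Two examples show why local hypotheses cannot suffice. In both, we observe $Y=0$ from the model $Y\sim N(u(\theta),1)$, so we may take $\mathcal L=e^{-u^2/2}$. The function $u$ is smooth, vanishes only at zero, and has $u'(0)=1$. Thus $\hat\theta=0$ is the unique MLE and the observed information is one. The density $\mu$ is smooth, positive and integrable, so all of JJP's assumptions hold.

First, take $u(\theta)=\theta e^{-\theta^2}$ and $\mu(\theta)=e^{-\theta^2/2}$. Since $u(\theta)^2\le e^{-3\theta^2/2}$, we have $\mathcal L^J\ge e^{-1/2}$ on $[s,s+1]$, where $s=\sqrt{(2/3)\log J}$. Therefore

$$m_J\ge e^{-1/2}e^{-(s+1)^2/2}=J^{-1/3-o(1)},\qquad P(|\psi_J|\le x)\le\frac{2x}{\sqrt J\,m_J}\to0$$

for every $x>0$. The scaled draws escape to infinity, because the likelihood returns toward its maximum in the tails.

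Second, take $u(\theta)=\tanh\theta$ and $\mu(\theta)=(1+\theta^2)^{-3/2}$. The likelihood now decreases away from zero, and the theorem below gives the normal limit. However, $\mathcal L\ge e^{-1/2}$ everywhere and $\int\theta^2\mu(\theta)\,d\theta=\infty$. So $\psi_J$ has infinite variance for every $J$.

### 2.2 Limiting Properties of the Scaled Draws

#### 2.2.1 The Limit in $J$

The first two conditions below are JJP's, except that we need differentiability only at $\hat\theta$. Invertibility is implicit in their definition of the limiting variance. The other two conditions exclude the two examples.

**Theorem:** *Consider the conditions:*

*(A1) $\mu(\theta)\to\mu(\hat\theta)>0$ as $\theta\to\hat\theta$;*

*(A2) $\mathcal L$ is twice differentiable at $\hat\theta$, and $\Sigma=(-\ell''(\hat\theta))^{-1}$ exists;*

*(B1) $\sup_{|\theta-\hat\theta|>\delta}\mathcal L(\theta)<\mathcal L(\hat\theta)$ for every $\delta>0$;*

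*(B2) $\int|\theta|^2\mathcal L(\theta)^J\mu(\theta)\,d\theta<\infty$ for some $J$.*

*Under (A1), (A2) and (B1), as $J\to\infty$,*

$$\psi_J\Rightarrow N(0,\Sigma), \tag{2}$$

*and the convergence holds in total variation. If (B2) also holds, then $E\psi_J\to0$ and*

$$\operatorname{Var}(\psi_J)\to\Sigma. \tag{3}$$

**Proof:** Given in the Appendix.

The matrix $\Sigma$ is positive definite because $\hat\theta$ is a maximum. Condition (B1) holds, for instance, for a continuous likelihood with a unique maximum on a compact parameter space. Condition (B2) cannot be weakened, since without it no $\psi_J$ has a finite variance. The density $\mu$ may be improper or unbounded.

#### 2.2.2 The Exact Range of Validity

Applying the theorem to a truncated likelihood settles the cases where (B1) or (B2) is not assumed.

**Corollary:** *Assume only (A1) and (A2), and let $J\to\infty$ along any sequence.*

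*(i) The limit (2) holds if and only if $\theta_J\to\hat\theta$ in probability.*

*(ii) The limits (2) and (3) both hold if and only if, for every $\delta>0$,*

$$t_J(\delta):=E\left[|\psi_J|^2\,\mathbf 1\{|\theta_J-\hat\theta|>\delta\}\right]\to0.$$

**Proof:** Given in the Appendix.

Thus normality requires exactly the concentration at the MLE that JJP take from simulated annealing. We claim no novelty for part (i), which to our recollection appears, for twice continuously differentiable likelihoods, in the appendix of Lele, Nadeem and Schmuland (2010).

### 2.3 The Draws of the Markov Chain

JJP state their result for $\psi^{(g)}=\sqrt{J^{(g)}}(\theta^{(g)}-\hat\theta)$, where $g$ indexes the draws and $J^{(g)}\to\infty$. Their proof takes $\theta^{(g)}$ to have the target density $\pi^\mu_{J^{(g)}}$. With that reading, $\psi^{(g)}$ has the law of $\psi_{J^{(g)}}$, and our results apply as they stand. By the triangle inequality, the normal limit persists if the total variation distance between the law of $\theta^{(g)}$ and its target tends to zero. Whether a given sampler achieves this is a separate question.

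## 3 Conclusion

For a well-separated, nondegenerate interior maximum and a dominating density continuous and positive there, the normal limit follows from Taylor's formula and a comparison of the errors at $J$ and $J/2$. The same comparison gives the limiting variance when some power has a finite second moment. These two global conditions deserve a check when $\mu$ is chosen, since integrability and local smoothness guarantee neither limit.

## Appendix: Proofs of the Limits in $J$

### Proof of the Theorem

Translate $\theta$ and multiply $\mathcal L$ and $\mu$ by constants, so that $\hat\theta=0$ and $\mathcal L(0)=\mu(0)=1$. Put

$$h=-\ell\in[0,\infty],\qquad q(\theta)=\tfrac12\theta'\Sigma^{-1}\theta,\qquad a_J=e^{-Jh}\mu,\qquad b_J=e^{-Jq}.$$

By (A2) and Taylor's formula, $h/q\to1$ as $\theta\to0$.

*The inequality.* For each $\varepsilon\in(0,1)$ and all large $J$,

$$|a_J-b_J|\le\varepsilon\,(a_{J/2}+b_{J/2})\quad\text{on }\mathbb R^d. \tag{4}$$

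Indeed, let $C=2\log(1/\varepsilon)$. Where $J\min(h,q)\ge C$, we have $a_J\le\varepsilon a_{J/2}$ and $b_J\le\varepsilon b_{J/2}$, which gives (4). The set where $J\min(h,q)<C$ shrinks to the origin, by (B1) and the positive definiteness of $q$. Uniformly on this set, therefore, $\mu\to1$ and $J|h-q|=o(1)\,J\min(h,q)\to0$. So $a_J/b_J\to1$ uniformly there, and eventually $|a_J-b_J|\le\varepsilon b_J\le\varepsilon b_{J/2}$.

*The recursion.* Let $r=1$ if (B2) holds and $r=0$ otherwise. Define

$$w_J=J^{d/2}(1+J|\theta|^2)^r,\qquad D_J=\int w_J\,|a_J-b_J|\,d\theta.$$

The substitution $x=\sqrt J\theta$ shows that $c=\int w_Jb_J$ is finite and independent of $J$. Also $w_J\le Kw_{J/2}$, where $K=2^{d/2+r}$. Integrating (4) against $w_J$, and using $a+b\le|a-b|+2b$, we obtain for all large $J$

$$D_J\le K\varepsilon\,(D_{J/2}+2c). \tag{5}$$

Choose $k$ so large that $\int w_ka_k<\infty$ and that (5) holds with $\varepsilon=1/(2K)$ for $J\ge2k$. For these $J$, we have $D_J\le\max(D_{J/2},2c)$. For $k\le J\le2k$, we have $a_J\le a_k$ and $w_J\le Kw_k$, so $D_J\le K\int w_ka_k+c$. By repeated halving, $D_J$ is bounded on $[k,\infty)$. Since $\varepsilon$ in (5) is arbitrary, $D_J\to0$.

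*The limits.* For any measurable $f$ with $|f(x)|\le(1+|x|^2)^r$, the same substitution gives

$$\left|J^{d/2}m_J\,Ef(\psi_J)-\int f(x)e^{-q(x)}dx\right|\le D_J.$$

The case $f=1$ shows that $J^{d/2}m_J\to\int e^{-q}>0$. Hence $Ef(\psi_J)\to Ef(Z)$ uniformly over these $f$, where $Z\sim N(0,\Sigma)$. Indicator functions give convergence in total variation. When $r=1$, the functions $x_i$ and $x_ix_j$ give the mean and the variance. ∎

### Proof of the Corollary

Keep the normalization above. Take any $\delta>0$ so small that $h\ge q/2$ and $\mu\le2$ on the ball $U=\{|\theta|\le\delta\}$. The pair $(\mathcal L\mathbf 1_U,\mu)$ satisfies all four conditions of the theorem, and its density (1) is that of $\theta_J$ given the event $F_J=\{\theta_J\in U\}$. So, conditionally on $F_J$, the law of $\psi_J$ and its first two moments converge to those of $N(0,\Sigma)$.

(i) If $\theta_J\to0$ in probability, then $P(F_J)\to1$, and (2) follows. Conversely, (2) implies that $\theta_J=\psi_J/\sqrt J\to0$ in probability.

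(ii) Since $P(F_J^c)\le t_J(\delta)/(J\delta^2)$, either side of the equivalence implies $P(F_J)\to1$ and (2). Thus

$$E[\psi_J\mathbf 1_{F_J}]\to0,\qquad E[\psi_J\psi_J'\mathbf 1_{F_J}]\to\Sigma,\qquad \left|E[\psi_J\mathbf 1_{F_J^c}]\right|^2\le t_J(\delta)\,P(F_J^c), \tag{6}$$

the last by the Cauchy-Schwarz inequality. If $t_J(\delta)\to0$, the contribution of $F_J^c$ to the first two moments vanishes, and (3) follows.

Conversely, suppose that (2) and (3) hold. Then $\psi_J$ is tight, and so is $\psi_J-E\psi_J$ by Chebyshev's inequality. Hence, for large $J$, the means $E\psi_J$ are bounded, and so are $E|\psi_J|^2$ and $t_J(\delta)$. Now (6) gives $E\psi_J\to0$, so that $E|\psi_J|^2\to\operatorname{tr}\Sigma$ by (3). Subtracting $E[|\psi_J|^2\mathbf 1_{F_J}]\to\operatorname{tr}\Sigma$ leaves $t_J(\delta)\to0$. This holds for all small $\delta$, and hence for all $\delta$ by monotonicity. ∎
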